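# An Elementary Derivation of the Adida–Perakis Robust Formulation for Pricing and Inventory Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the theorem of Adida and Perakis that turns a robust fluid model of pricing and inventory control with no backorders into a deterministic problem. The original proof imports two strong duality theorems for continuous linear programs. We replace both by one explicit construction, which uses the intermediate value theorem, Fubini's theorem and an integration by parts. It needs only bounded measurable coefficients and non-decreasing budgets of uncertainty with slope at most one. As in the original derivation, revenues are nominal, and the inventory at time $t$ is protected against all deviations that respect the budget at time $t$. If deviations must also respect the earlier budgets, the formulation remains exact for non-decreasing uncertainty ranges, but not in general. For that case we give a counterexample and an exact replacement.

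## 1 Introduction

### 1.1 Motivation

Adida and Perakis [1] study a manufacturer who sets prices and production rates in continuous time, faces uncertain demand, and may not backorder. Their main result (Theorem 1 of [1], simplified in their Theorem 2) says that the robust problem with nominal revenues is a deterministic problem of the nominal type. Uncertainty lowers the price ceiling, imposes a safety stock, and subtracts a constant from the profit.

The difficulty lies in two infinite dimensional linear programs, which describe the worst inventory level and the worst holding cost. For each, one must show that the dual has the same value as the primal and that the dual value is attained. Our goal is to prove this directly. We solve the problem when the objective coefficient is the indicator of a set, and then integrate over the level sets of a general coefficient.

One point about the statement needs care. The uncertainty set of [1] has a budget constraint for every time, but the derivation of the inventory constraint at time $t$ ([1, Section 4.3]) keeps only the budget at time $t$. We prove the theorem with that convention, with no extra restriction on the data. With all budgets kept, the theorem is false in general, and we treat that reading separately.

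### 1.2 Related Literature and Contributions

Budgets of uncertainty were introduced by Bertsimas and Sim [5] and applied to discrete time inventory models by Bertsimas and Thiele [6]. There, finite linear programming duality gives the robust counterpart. In continuous time, Adida and Perakis use the duality theorem of Tyndall [15] for the inventory constraint. For the objective they use that of Pullan [13], under a piecewise analyticity hypothesis. Other duality theorems for continuous linear programs are due to Shindin and Weiss [14] and Wu [16], and later robust fluid models appear in [3], [4]. We know of no earlier proof of the theorem of [1] that avoids a general duality theorem.

The ideas we use are classical in combinatorial optimization. Our primal construction is a continuous form of the greedy algorithm of Edmonds [8]. Morton, von Randow and Ringwald [12] showed that finitely many nested constraints define a polymatroid, and our function $\rho$ is the analogue of its rank function; see the survey of Akhil and Sundaresan [2]. Integrating a set function over level sets is due to Choquet [7], and Lovász [11] develops the link with the greedy algorithm on measurable spaces. Building a solution from one minimum cut per threshold is also a known device; see Hochbaum [9]. The case of a single budget is essentially the bathtub principle [10, Theorem 1.14]. We borrow these ideas, but invoke none of these results.

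This paper makes three contributions.

1. We derive both duality statements needed in [1], including attainment, from one short lemma. The argument needs no separation theorem and no compactness in a function space.
2. With the convention above, we obtain Theorems 1 and 2 of [1] for bounded measurable coefficients and non-decreasing budgets of slope at most one. Analyticity is not needed. Differentiability of the multipliers is needed only to write one formula that contains their derivatives.
3. With all budgets kept, we show that the formulation of [1] is always safe, that it is exact for non-decreasing uncertainty ranges, and that it can fail to be exact otherwise. The same construction gives the exact formulation in general.

### 1.3 Structure of the Paper

Sections 2 and 3 give the notation and the model. Section 4 contains the proof, whose substance is Section 4.1. Section 5 discusses the earlier budgets and is not used in the proof. Section 6 concludes.

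## 2 Notations and Definitions

**Inputs**

- $[0,T]$: time horizon, and $i=1,\dots,N$: products;
- $K(t)\ge0$: shared production capacity;
- $I_i^0\ge0$: initial inventory;
- $h_i(t)\ge0$: unit holding cost, with $H_i(t)=\int_t^Th_i(s)\,ds$;
- $f_i$: production cost function;
- $\alpha_i(t),\beta_i(t)>0$: coefficients of the nominal demand $\alpha_i-\beta_ip_i$;
- $\hat\alpha_i(t)$: half-length of the uncertainty range, with $0<\hat\alpha_i<\alpha_i/2$;
- $\Gamma_i(t)\ge0$: budget of uncertainty.

**Outputs**

- $p_i(t)$: price; $u_i(t)$: production rate; $I_i(t)$: nominal inventory.

**Definitions**

A *policy* is a pair $(p,u)$ of bounded measurable functions with $p_i,u_i\ge0$ and $\sum_iu_i\le K$. Constraints are imposed at every time, as in [1]. We write $|A|$ for the Lebesgue measure of $A$ and $\mathbf 1_A$ for its indicator. Integrals with respect to a monotone function are Riemann–Stieltjes integrals.

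The following assumption holds throughout.

**Assumption 1.** The functions $\alpha_i,\hat\alpha_i,\beta_i,1/\beta_i,h_i,K$ are bounded and measurable, and $f_i$ is continuous. The budgets satisfy $0\le\Gamma_i(t)-\Gamma_i(s)\le t-s$ for $s\le t$.

The condition on the budgets is the requirement $0\le\dot\Gamma_i\le1$ of [1].

## 3 The Nominal Problem and the Uncertainty Model

The nominal inventory and profit of a policy are

$$I_i(t)=I_i^0+\int_0^t(u_i-\alpha_i+\beta_ip_i)\,ds,$$

$$C(p,u)=\sum_i\int_0^T\big(p_i(\alpha_i-\beta_ip_i)-f_i(u_i)-h_iI_i\big)\,dt .$$

The nominal problem maximizes $C$ over policies with $I_i\ge0$ and $p_i\le\alpha_i/\beta_i$.

Under uncertainty, $\alpha_i$ is replaced by $\tilde\alpha_i=\alpha_i+z_i\hat\alpha_i$, where $z_i:[0,T]\to[-1,1]$ is measurable. The realized inventory is

$$\tilde I_i(t)=I_i(t)-\int_0^t\hat\alpha_iz_i\,ds. \tag{1}$$

Let

$$\mathcal F_t=\Big\{z:\int_0^t|z_i|\,ds\le\Gamma_i(t)\ \ \forall i\Big\},\qquad \mathcal F=\bigcap_{t\in[0,T]}\mathcal F_t .$$

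The robust problem $(R)$ maximizes, over policies, the worst case of nominal revenues minus realized costs:

$$
\begin{aligned}
\max_{p,u}\quad&\inf_{z\in\mathcal F}\ \sum_i\int_0^T\big(p_i(\alpha_i-\beta_ip_i)-f_i(u_i)-h_i\tilde I_i\big)\,dt\\
\text{s.t.}\quad&p_i(t)\le\tilde\alpha_i(t)/\beta_i(t)&&\forall i,t,\ \forall z\in\mathcal F,\\
&\tilde I_i(t)\ge0&&\forall i,t,\ \forall z\in\mathcal F_t .
\end{aligned}
$$

This is the problem dualized in [1, Section 4.3]. We write $(R_{\mathcal F})$ for the variant with $\mathcal F$ in place of $\mathcal F_t$ in the last line, which is the literal reading of [1, Section 4.2].

## 4 Derivation of the Robust Formulation

### 4.1 The Worst-Case Subproblem

We fix a product and drop its index. Let $L\in[0,T]$, and let $c:[0,L]\to[0,M]$ be measurable. Let $S$ be the set of times at which the budget is checked, either $S=[0,L]$ or $S=\{0,L\}$. Call a measurable function $z:[0,L]\to[0,1]$ *feasible* if $\int_0^\tau z\le\Gamma(\tau)$ for all $\tau\in S$, and set

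$$V(c,S)=\sup\Big\{\int_0^Lcz\,ds:\ z\text{ feasible}\Big\}.$$

No budget has been spent at time $0$, so we put $G(0)=0$ and $G(\tau)=\Gamma(\tau)$ for $\tau>0$. A feasible $z$ places mass at most $G(\tau)$ before a time $\tau\in S$, and has density at most one afterwards. Its mass on a measurable set $A\subseteq[0,L]$ is therefore at most

$$\rho(A)=\min_{\tau\in S}\big\{G(\tau)+|A\cap[\tau,L]|\big\}. \tag{2}$$

The expression in braces is lower semicontinuous in $\tau$, so it has a smallest minimizer. The function $\rho$ is monotone under inclusion, and $\tau=0$ gives $\rho(A)\le|A|$.

The key observation is that this bound can be reached without removing mass already placed.

**Lemma 1.** *If $z$ is feasible and vanishes outside $A$, then there is a feasible $z'\ge z$ that vanishes outside $A$ and has $\int_0^Lz'=\rho(A)$.*

*Proof.* Let $z'$ equal $z$ on $[0,\theta)$ and $\mathbf 1_A$ on $[\theta,L]$. As $\theta$ goes from $0$ to $L$, the mass of $z'$ moves continuously from $|A|\ge\rho(A)$ to $\int_0^L z\le\rho(A)$. Choose $\theta$ so that the mass is $\rho(A)$. The constraints at times $\tau\le\theta$ are unaffected. For $\tau\in S$ with $\tau>\theta$, (2) gives

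$$\int_0^\tau z'=\rho(A)-|A\cap[\tau,L]|\le\Gamma(\tau).\qquad\square$$

**Proposition 1.** *The following minima are attained, with $q$ and $r$ ranging over integrable functions on $[0,L]$:*

$$V(c,[0,L])=\min\Big\{\int_0^L\Gamma\,d\Pi+\int_0^Lq\ :\ \Pi\text{ non-decreasing},\ \Pi(L)=0,\ q\ge0,\ -\Pi+q\ge c\Big\}, \tag{3}$$

$$V(c,\{0,L\})=\min\Big\{\omega\Gamma(L)+\int_0^Lr\ :\ \omega\ge0,\ r\ge0,\ \omega+r\ge c\Big\}. \tag{4}$$

*In both cases the value is $\Phi=\int_0^M\rho(A_\lambda)\,d\lambda$, where $A_\lambda=\{s\in[0,L]:c(s)>\lambda\}$.*

*Proof.* The claims follow from three steps.

*Step 1: every dual solution costs at least $V$.* Let $z$ be feasible and $Z(t)=\int_0^tz$. In (3), since $Z(0)=\Pi(L)=0$, integration by parts gives

$$\int cz\le-\int\Pi\,dZ+\int q=\int Z\,d\Pi+\int q\le\int\Gamma\,d\Pi+\int q .$$

In (4), $\int cz\le\omega Z(L)+\int r\le\omega\Gamma(L)+\int r$.

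*Step 2: $V\ge\Phi$.* Fix $\varepsilon>0$ and an integer $n\ge1$ with $n\varepsilon\ge M$. Starting from $z=0$, apply Lemma 1 in turn to the sets $A_{n\varepsilon}\subseteq\dots\subseteq A_{2\varepsilon}\subseteq A_\varepsilon$. Mass is never removed, so the final $z$ has mass at least $\rho(A_{k\varepsilon})$ on each $A_{k\varepsilon}$. We have $c\ge\varepsilon\sum_{k=1}^n\mathbf 1_{A_{k\varepsilon}}$, and $\rho(A_\lambda)$ is non-increasing in $\lambda$ and at most $L$. Hence

$$V\ge\int cz\ge\varepsilon\sum_{k=1}^n\rho(A_{k\varepsilon})\ge\Phi-\varepsilon L .$$

Let $\varepsilon\to0$.

*Step 3: some dual solution costs $\Phi$.* For $\lambda\in(0,M)$, let $\tau(\lambda)$ be the smallest minimizer in (2) for $A=A_\lambda$. This function is measurable: $\tau(\lambda)\le s$ exactly when the minima over $S\cap[0,s]$ and over $S$ agree, and both minima are monotone in $\lambda$. Define

$$\Pi(s)=-\big|\{\lambda:\tau(\lambda)>s\}\big|,\qquad q(s)=\big|\{\lambda:\tau(\lambda)\le s,\ \lambda<c(s)\}\big| .$$

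Then $\Pi$ is non-decreasing, $\Pi(L)=0$ and $q\ge0$. Every $\lambda\in(0,c(s))$ belongs to one of these two sets, so $-\Pi(s)+q(s)\ge c(s)$.

Since $\Pi(b)-\Pi(a)=|\{\lambda:a<\tau(\lambda)\le b\}|$ for $0\le a<b\le L$, and $G(0)=0$, we have

$$\int_0^L\Gamma\,d\Pi=\int_0^MG(\tau(\lambda))\,d\lambda .$$

By Fubini's theorem,

$$\int_0^Lq=\int_0^M\big|A_\lambda\cap[\tau(\lambda),L]\big|\,d\lambda .$$

By the choice of $\tau(\lambda)$, these add up to $\Phi$. This settles (3).

For (4), take $\omega=-\Pi(0)$ and $r=q$. Then $\omega+r\ge-\Pi+q\ge c$. Here $\tau(\lambda)\in\{0,L\}$, so $\omega\Gamma(L)=\int_0^MG(\tau(\lambda))\,d\lambda$, and the cost is again $\Phi$. $\square$

### 4.2 An Equivalent Robust Formulation

We now fix a policy and examine the three places where $z$ appears in $(R)$. The sets $\mathcal F$ and $\mathcal F_t$ constrain each product separately, and only through $|z_i|$. We may therefore treat the products one at a time and give $z_i$ the least favorable sign.

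*Prices.* The function equal to $-1$ at time $t$ and to $0$ elsewhere respects every budget. The price constraint is thus $p_i\le(\alpha_i-\hat\alpha_i)/\beta_i$.

*Inventories.* By (1), the constraint at time $t$ is

$$I_i(t)\ge J_i(t),\qquad\text{where }J_i(t)=V(\hat\alpha_i,\{0,t\}). \tag{5}$$

By (4) with $L=t$, this holds if and only if some dual solution $(\omega_i(t),r_i(\cdot,t))$ costs at most $I_i(t)$.

*Objective.* By (1) and Fubini's theorem, the realized objective is $C(p,u)+\sum_i\int_0^TH_i\hat\alpha_iz_i\,dt$. Its infimum over $\mathcal F$ is

$$C(p,u)-\sum_iW_i,\qquad\text{where }W_i=V(H_i\hat\alpha_i,[0,T]). \tag{6}$$

By (3) with $L=T$, the number $W_i$ is the least cost of a dual solution $(\Pi_i,q_i)$.

Writing out the dual constraints, we have proved Theorem 1 of [1].

**Theorem 1.** *Under Assumption 1, problem $(R)$ is equivalent to*

$$
\begin{aligned}
\max_{p,u,\Pi,q,\omega,r}\quad&\sum_i\int_0^T\big(p_i(\alpha_i-\beta_ip_i)-f_i(u_i)-h_iI_i-q_i\big)\,dt-\sum_i\int_0^T\Gamma_i\,d\Pi_i\\
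\text{s.t.}\quad&\dot I_i=u_i-\alpha_i+\beta_ip_i,\qquad I_i(0)=I_i^0,\\
&I_i(t)\ge\omega_i(t)\Gamma_i(t)+\int_0^tr_i(s,t)\,ds,\\
&\omega_i(t)+r_i(s,t)\ge\hat\alpha_i(s),\qquad\omega_i(t)\ge0,\qquad r_i(s,t)\ge0,\\
&-\Pi_i(t)+q_i(t)\ge H_i(t)\hat\alpha_i(t),\qquad q_i(t)\ge0,\\
&\Pi_i\text{ non-decreasing},\qquad\Pi_i(T)=0,\\
&0\le p_i(t)\le\frac{\alpha_i(t)-\hat\alpha_i(t)}{\beta_i(t)},\qquad u_i(t)\ge0,\qquad\sum_iu_i(t)\le K(t),
\end{aligned}\tag{7}
$$

*with constraints for all $i$ and $0\le s\le t\le T$, and the state equation in integral form. Precisely, a policy is feasible for $(R)$ if and only if it extends to a feasible point of (7). Its value in $(R)$ is then the maximum, which is attained, of the objective of (7) over its extensions. In particular, the two problems have the same optimal value and the same optimal policies.*

### 4.3 Simplification of the Formulation

The constants $W_i$ in (6) do not depend on the policy, so only the safety stock $J_i$ remains to be absorbed. With $M=\sup\hat\alpha_i$, Proposition 1 gives

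$$J_i(t)=\int_0^M\min\Big\{\Gamma_i(t),\ \big|\{s\in[0,t]:\hat\alpha_i(s)>\lambda\}\big|\Big\}\,d\lambda. \tag{8}$$

Both arguments of the minimum are non-decreasing and $1$-Lipschitz in $t$, and the second vanishes at $t=0$. Hence $J_i(t)=\int_0^tD_i$ for a measurable function $D_i$ with $0\le D_i\le M$. This also proves Proposition 1 of [1], which states that $J_i$ is non-decreasing.

Let $(\omega_i^*(t),r_i^*(\cdot,t))$ be any optimal dual solution for $J_i(t)$. Optimality forces $r_i^*(s,t)=\max\{\hat\alpha_i(s)-\omega_i^*(t),0\}$ for almost every $s$, and we use this version for all $s$. We obtain Theorem 2 of [1].

**Theorem 2.** *Under Assumption 1, problem $(R)$ has the same feasible policies as the following problem, and the two objectives differ by a constant:*

$$
\begin{aligned}
\max_{p,u}\quad&\sum_i\int_0^T\big(p_i(\alpha_i-\beta_ip_i)-f_i(u_i)-h_i\bar I_i\big)\,dt\\
\text{s.t.}\quad&\dot{\bar I}_i=u_i-\alpha_i+\beta_ip_i-D_i,\qquad\bar I_i(0)=I_i^0,\qquad\bar I_i\ge0,\\
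&0\le p_i\le(\alpha_i-\hat\alpha_i)/\beta_i,\qquad u_i\ge0,\qquad\sum_iu_i\le K .
\end{aligned}\tag{9}
$$

*If, as assumed in [1], $\omega_i^*$, $\Gamma_i$ and $r_i^*(s,\cdot)$ are piecewise differentiable, then for almost every $t$*

$$D_i(t)=\dot\omega_i^*(t)\Gamma_i(t)+\omega_i^*(t)\dot\Gamma_i(t)+r_i^*(t,t)+\int_0^t\frac{\partial r_i^*}{\partial t}(s,t)\,ds. \tag{10}$$

*Proof.* Substitute $\bar I_i=I_i-J_i$ in (5) and (6). The constraints become those of (9), whose objective exceeds that of $(R)$ by $\sum_i(W_i+\int_0^Th_iJ_i\,dt)$.

Formula (10) is Leibniz's rule applied to $J_i(t)=\omega_i^*(t)\Gamma_i(t)+\int_0^tr_i^*(s,t)\,ds$. It is justified by the bound

$$|r_i^*(s',t')-r_i^*(s,t)|\le|\hat\alpha_i(s')-\hat\alpha_i(s)|+|\omega_i^*(t')-\omega_i^*(t)| .$$

Indeed, at a point $t$ where $\omega_i^*$ is differentiable, this bound dominates the difference quotients under the integral. If $t$ is also a Lebesgue point of $\hat\alpha_i$, it gives $\delta^{-1}\int_t^{t+\delta}r_i^*(s,t+\delta)\,ds\to r_i^*(t,t)$ as $\delta\downarrow0$. $\square$

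The initial condition in [1] is $I_i^0-\omega_i^*(0)\Gamma_i(0)$. It agrees with ours because $\omega_i^*(0)\Gamma_i(0)=J_i(0)=0$.

## 5 The Role of the Earlier Budgets

### 5.1 The Exact Safety Stock

We turn to $(R_{\mathcal F})$. Since $\Gamma_i$ is non-decreasing, a deviation that respects all budgets up to time $t$ can be extended by zero to one that respects all budgets. The inventory constraint of $(R_{\mathcal F})$ is therefore

$$I_i(t)\ge J_i^{\mathcal F}(t),\qquad\text{where }J_i^{\mathcal F}(t)=V(\hat\alpha_i,[0,t]).$$

The objective and the other constraints are those of $(R)$.

**Proposition 2.** *Under Assumption 1, the following hold.*

*(a) Every policy feasible for $(R)$ is feasible for $(R_{\mathcal F})$.*

*(b) If every $\hat\alpha_i$ is non-decreasing, the two problems coincide. Theorems 1 and 2 then hold for $(R_{\mathcal F})$ as written.*

*(c) In general, Theorem 1 holds for $(R_{\mathcal F})$ once the constraints of (7) that involve $\omega$ and $r$ are replaced by*

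$$I_i(t)\ge\int_0^t\Gamma_i\,d\Pi_i^t+\int_0^tq_i^t\,ds,$$

*where $(\Pi_i^t,q_i^t)$ satisfies the constraints of (3) for $L=t$ and $c=\hat\alpha_i$. The equivalence with (9) holds with $D_i=\dot J_i^{\mathcal F}$.*

*Proof.* (a) This follows from $\mathcal F\subseteq\mathcal F_t$.

(b) A nonempty level set $A$ of $\hat\alpha_i$ in $[0,t]$ is an interval with endpoints $a$ and $t$. In (2), a time $\tau\le a$ gives a value of at least $|A|$. A time $\tau>a$ gives $\Gamma_i(\tau)+t-\tau\ge\Gamma_i(t)$. Thus $\rho(A)=\min\{|A|,\Gamma_i(t)\}$ for both choices of $S$, and Proposition 1 gives $J_i^{\mathcal F}=J_i$.

(c) Use (3) in place of (4) for the inventories in Section 4.2. Extending and restricting feasible functions shows that $0\le J_i^{\mathcal F}(t')-J_i^{\mathcal F}(t)\le(t'-t)\sup\hat\alpha_i$ for $t\le t'$. Since also $J_i^{\mathcal F}(0)=0$, the substitution $\bar I_i=I_i-J_i^{\mathcal F}$ gives (9). $\square$

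Part (b) covers all the numerical examples of [1].

### 5.2 A Counterexample

The hypothesis in (b) cannot be dropped. Take one product and

$$T=1,\quad\alpha=6,\quad\beta=h=1,\quad f(u)=u^2,\quad I^0=0,$$

$$\hat\alpha(t)=2-t,\qquad\Gamma(t)=t/2,\qquad K=\tfrac32\hat\alpha .$$

The price ceiling forces the nominal demand to be at least $\hat\alpha$. Hence $\dot I\le\hat\alpha/2$ and $I(t)\le t-t^2/4$, with equality for the policy $p=\alpha-\hat\alpha$, $u=K$.

For $z\in\mathcal F$ we have $Z(s)=\int_0^sz\le s/2$, so

$$\int_0^t\hat\alpha z\,ds=(2-t)Z(t)+\int_0^tZ(s)\,ds\le t-\frac{t^2}4 .$$

The policy above is therefore feasible for $(R_{\mathcal F})$.

On the other hand, $\mathbf 1_{[0,t/2]}$ belongs to $\mathcal F_t$, so for $t>0$

$$J(t)\ge\int_0^{t/2}(2-s)\,ds=t-\frac{t^2}8>t-\frac{t^2}4 .$$

Thus (7) is infeasible while $(R_{\mathcal F})$ is feasible. All the data are polynomials, so the analyticity hypothesis of [1] does not exclude this example.

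## 6 Conclusion

We have derived the robust formulation of Adida and Perakis without the duality theory of continuous linear programs. Filling the level sets of the cost coefficient from the right gives nearly worst-case deviations, and the minimizing times in (2) give optimal multipliers. The formulation is exact when the inventory at each time is protected against the budget of that time. When all budgets are kept, it is exact for non-decreasing uncertainty ranges, and in general it becomes exact once $J_i$ is replaced by $J_i^{\mathcal F}$.
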